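# How Much Delay Does Learning Buy? A Square-Root Law for Stateless Q-Learners under Delayed Repression

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that punishes on old information can drive a population into oscillation. Itkin (2026) computed the critical delay for the replicator equation, and found in simulations that Q-learners resist delay better than memoryless agents. We ask how much delay is bought by a learning rate $\alpha$, that is, by a memory of $1/\alpha$ updates. We answer in two stages, for finite stochastic populations of stateless Q-learners whose initial values have a bounded density.

First, we prove a speed limit. In the long run, the root-mean-square change of the alarm per step is at most $\sqrt{\alpha/2}$, to leading order for small $\alpha$ and large populations. This holds on every network and under every regulator that sets one punishment intensity. It covers Boltzmann learners, and $\epsilon$-greedy learners with discount factor zero who choose between a radical action and a zero-payoff loyal action.

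Second, for well-mixed $\epsilon$-greedy populations of this kind, the delay threshold is $\alpha^{-1/2}$ up to a logarithmic factor. Here the population size and the horizon are at least $\alpha^{-1}\log(1/\alpha)$, and the horizon is polynomial in $1/\alpha$. Well below the threshold, the radical fraction is near equilibrium on time average, however sharp the institution. Well above it, the population swings between its extremes. On the threshold scale we derive a limiting delay equation with a closed-form critical delay. Unlike the replicator equation, it bifurcates subcritically whenever the equilibrium radical fraction exceeds $\epsilon$.

## 1 Introduction

A learning agent averages its past punishments, so it should be harder to provoke with a late signal than an agent without memory. This paper asks how much harder. In the models we study, a memory of $1/\alpha$ updates protects against a delay of about $1/\sqrt\alpha$ steps.

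Delay-induced instability is well understood for replicator dynamics (Alboszta and Miękisz, 2004; Wesson et al., 2016). Itkin (2026) studied an institution with a delayed sigmoid response. He found the critical delay of the replicator equation and proved that its Hopf bifurcation is always supercritical. He then simulated Q-learners on a network and reported that learning partly buffers the instability. That finding has no counterpart in his theory, which contains neither value estimates nor individual punishments.

The usual tools for learning in games do not supply one. Fluid approximations of Q-learning (Wunder et al., 2010; Banchio and Mantegazza, 2022) measure time in units of $1/\alpha$ steps, and a delay of $\alpha^{-1/2}$ steps vanishes in that limit. Convergence theorems for delayed rewards, such as that of Héliou et al. (2020), use decreasing step sizes. We therefore work with the stochastic process itself.

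Our central observation is that the Q-update preserves an explicit weight that does not depend on the payoffs. Entropy relative to this weight is produced whenever aggregate behavior changes. It is removed only by forgetting and by the information the regulator puts into its punishments. Balancing the two bounds the speed of the alarm on any network (Theorem 1). The bound covers stateless Boltzmann learners and stateless two-action $\epsilon$-greedy learners with discount factor zero, started from random values.

We then place the $\epsilon$-greedy learners in Itkin's well-mixed environment. The speed limit gives stability well below $\alpha^{-1/2}$ (Theorem 2). A synchronization argument gives runaway slightly above it, over long finite horizons (Theorem 3). Propositions 1 and 2 describe the window in between, over a bounded number of delay periods. Itkin's simulated agents also condition on an observed state, and they are outside our results.

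Section 2 proves the speed limit. Section 3 derives the square-root law. Section 4 discusses implications and limitations, and the Appendix proves Theorem 3.

## 2 Theory: A Speed Limit for Learning Populations

### 2.1 Problem formulation

- **Input:** $N$ agents with finite action sets, learning rates $\alpha_i\in(0,1)$, discount factors $\gamma_i\in[0,1)$, arbitrary reward functions $R_i$, and continuous nondecreasing functions $p_i:[0,\infty)\to[0,1]$.
- **State:** the vector $Q(t)$ of all value tables.
- **Dynamics:** given the past, agents independently draw actions $X_i(t)\sim\pi_i(\cdot\mid Q_i(t))$. The regulator picks an intensity $U(t)\ge0$. Punishments are $\xi_i(t)=\mathbf 1\{W_i(t)\le p_i(U(t))\}$, where the $W_i(t)$ are fresh independent uniform variables on $[0,1]$. Agent $i$ updates only the entry of the action $a=X_i(t)$:
$$Q_i(a)\leftarrow(1-\alpha_i)Q_i(a)+\alpha_i\Big[R_i(X(t),\xi(t))+\gamma_i\max_{a'}Q_i(a')\Big].$$
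- **Question:** how fast can the alarm $A(t)=\frac1N\sum_iA_i(X_i(t))$ move, for given functions $A_i$ with values in $[0,1]$?

The intensity may depend on the whole history, on the current actions and tables, and on private randomness. This includes the delayed sigmoid and any learning regulator. The functions $R_i$ and $p_i$ accommodate any directed influence network and heterogeneous benefits, fines and detectabilities.

Each agent has one of two architectures.

**Greedy.** The actions are loyal ($0$) and radical ($1$). The loyal action earns zero, $\gamma_i=0$, and the loyal entry starts and therefore stays at zero. The table is then a single number $q$. The agent is radical with probability
$$v(q)=\begin{cases}v_+=1-\epsilon/2,&q>0,\\ v_-=\epsilon/2,&q\le0,\end{cases}\qquad 0<\epsilon<1.$$

**Boltzmann.** The action set and $\gamma_i$ are arbitrary, and $\pi_i(a\mid q)\propto e^{\beta_iq(a)}$ for some $\beta_i\ge0$.

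We assume that $Q(0)$ has a bounded density $f_0$ with bounded support. Rewards are bounded, so $Q(t)$ stays in a bounded box $\Omega$. For a horizon $T$, write $\langle Y\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E\,Y(t)$. Let $\mathcal F_t$ be the history just before the actions of step $t$.

### 2.2 A weight preserved by learning

For greedy and Boltzmann agents respectively, define
$$m_i(q)=\frac1{v(q)},\qquad m_i(q)=\frac{\sum_ae^{\beta_iq(a)}}{\prod_ae^{\beta_iq(a)}}.$$
Put $m=\prod_im_i$, $\pi=\prod_i\pi_i$ and $\bar\alpha=\frac1N\sum_i\log\frac1{1-\alpha_i}$.

**Lemma 1 (Balance).** *For fixed actions $x$ and punishments $\xi$, the update $q\mapsto q'$ is a piecewise affine bijection with Jacobian determinant at least $e^{-N\bar\alpha}$, and*
$$m(q')\,\pi(x\mid q')=m(q)\,\pi(x\mid q).$$

*Proof.* The map acts on each table separately and changes at most one entry of it. The new entry is a continuous piecewise linear function of the old one, with slope at least $1-\alpha_i$. This proves the first claim.

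A loyal greedy agent does not change its table, and a radical one has $m_i\pi_i=1$. For a Boltzmann agent, $m_i(q)\pi_i(a\mid q)=\prod_{a'\ne a}e^{-\beta_iq(a')}$, which does not involve the updated entry. ∎

### 2.3 Entropy balance

Define
$$B=\frac1N\log\frac{\|f_0\|_\infty\,|\Omega|\,\sup_\Omega m}{\inf_\Omega m},\qquad \theta^2=\bar\alpha+\frac{2\log(3N+3)}N+\frac BT. \tag{1}$$
Let $D_t$ be the relative entropy of the law of $(Q(t+1),X(t),W(t))$ with respect to the law of $(Q(t+1),X(t+1),W(t+1))$. It measures how well the last step can be told apart from the next one, given the tables in between.

**Lemma 2 (Entropy balance).** $\displaystyle\frac1T\sum_{t<T}D_t\le N\bar\alpha+\log(N+1)+\frac{NB}T$.

*Proof.* By Lemma 1 and induction, $Q(t)$ has a bounded density $f_t$. All densities below are bounded and live on sets of finite measure, so all expectations are finite. Put $g_t=f_t/m$ and $H_t=-\mathbb E\log g_t(Q(t))$. Let
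$$\Lambda=m(q)\,\pi(x\mid q)\,dq\,dw,$$
with counting measure in $x$. Then $(Q(t),X(t),W(t))$ has $\Lambda$-density $g_t(q)$.

Fix $t$, drop it from the notation, and write $Q'=Q(t+1)$. Let $Z=\sum_i\xi_i$. For fixed $W$, the sets of punished agents are nested as $U$ increases, so $W$ and $Z$ determine $\xi$. Hence for fixed $(X,W,Z)$, the vector $Q'$ is the image of $Q$ under one of the maps of Lemma 1.

The density of $(Q,X,W,Z)$ with respect to $\Lambda\otimes\text{counting}$ is at most $g_t(q)$. By Lemma 1 and a change of variables, the density $\hat g$ of $(Q',X,W,Z)$ satisfies
$$\hat g(Q',X,W,Z)\le e^{N\bar\alpha}g_t(Q)\quad\text{almost surely}.$$
The density of $(Q',X,W)$ is $\tilde g=\sum_z\hat g$. The quantity $\mathbb E\log(\tilde g/\hat g)$ is the conditional Shannon entropy of $Z$ given $(Q',X,W)$, so it is at most $\log(N+1)$. Therefore
$$D_t=\mathbb E\log\frac{\tilde g(Q',X,W)}{g_{t+1}(Q')}\le N\bar\alpha+\log(N+1)+H_{t+1}-H_t.$$
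Sum over $t$. Jensen's inequality gives $H_T\le\log\int_\Omega m$, and $H_0\ge\log(\inf_\Omega m/\|f_0\|_\infty)$. Thus $H_T-H_0\le NB$. ∎

A *test array* is a family of measurable functions $\phi_i(q_i,x_i,w_i)$ whose values, for each fixed $q_i$, lie in an interval of length one. Let $\bar\phi_i(q_i)$ be the mean of $\phi_i$ when $x_i\sim\pi_i(\cdot\mid q_i)$ and $w_i$ is an independent uniform variable. Define
$$Y_\phi(t)=\frac1N\sum_i\Big[\phi_i\big(Q_i(t+1),X_i(t),W_i(t)\big)-\bar\phi_i\big(Q_i(t+1)\big)\Big].$$

**Lemma 3 (Replacement).** *For any $M$ test arrays,*
$$\Big\langle\max_\phi Y_\phi^2\Big\rangle\le\frac{\theta^2}2+\frac{\log M}{2N}-\frac1{4N}.$$
*In particular, $\langle\max_\phi|Y_\phi|\rangle\le\theta$ if $M\le N+2$.*

*Proof.* Let $\tilde Y_\phi$ be the same average with $X(t+1),W(t+1)$ in place of $X(t),W(t)$. Given $Q(t+1)$, its terms are independent and centered. Hoeffding's inequality gives $\mathbb P(2N\tilde Y_\phi^2>s)\le2e^{-s}$. Since $|\tilde Y_\phi|\le1$, integration gives $\mathbb E\,e^{2N\tilde Y_\phi^2}\le4N+1$.

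The entropy inequality $\mathbb E_PF\le D(P\|P')+\log\mathbb E_{P'}e^F$ now yields
$$2N\,\mathbb E\max_\phi Y_\phi(t)^2\le D_t+\log M+\log(4N+1).$$
Apply Lemma 2 and the bound $\log\big((N+1)(4N+1)\big)\le2\log(3N+3)-\frac12$. ∎

### 2.4 Accuracy of the stale alarm

**Theorem 1 (Speed limit).** *In the model of Section 2.1, for every regulator and every integer $1\le\Delta\le T$,*
$$\frac1T\sum_{t=\Delta}^{T}\mathbb E\big(A(t)-A(t-\Delta)\big)^2\le\frac{\Delta^2\theta^2}2.$$

*Proof.* Take $\phi_i=A_i(x_i)$. Then
$$A(t+1)-A(t)=\big(A(t+1)-\mathbb E[A(t+1)\mid\mathcal F_{t+1}]\big)-Y_\phi(t).$$
The two terms are orthogonal, and the first has variance at most $1/(4N)$. Lemma 3 with $M=1$ proves the case $\Delta=1$. The general case follows by summing $\Delta$ increments and applying Cauchy–Schwarz. ∎

The network, payoffs, exploration rate and temperatures enter $\theta$ only through $B/T$, which vanishes in the long run. For a small common learning rate and $N\gg\alpha^{-1}\log(1/\alpha)$, the long-run root-mean-square error of an alarm that is $\Delta$ steps old is at most $(1+o(1))\,\Delta\sqrt{\alpha/2}$.

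## 3 Critical Delay in the Well-Mixed Model

### 3.1 Agents and institution

From now on all agents are greedy, with a common rate $\alpha\le1/2$. We scale the fine to one. The radical action then earns $\rho-\xi_i$, where $\rho\in(0,1)$ is the ratio of advantage to fine, $a/C$ in Itkin's notation. Let $x(t)=\frac1N\sum_iX_i(t)$. The punishment probability at step $t$ is $p(x(t-\Delta))$, with $\Delta\ge1$.

We assume that for some $x^*\in(v_-,v_+)$ and $\kappa\in(0,1]$,
$$(p(x)-\rho)(x-x^*)\ge\kappa\,(x-x^*)^2\qquad(0\le x\le1). \tag{2}$$
Every sigmoid with $p(x^*)=\rho$ and sharpness $k\ge1$ satisfies (2) with the same $\kappa=\rho(1-\rho)/e$. Indeed, $|p(x)-\rho|$ increases with $k$, and for $k=1$ we have $p'(x^*)=\rho(1-\rho)$ and $|(\log p')'|\le1$.

In Sections 3.2 and 3.3, the $Q_i(0)$ are independent and uniform on $[-\alpha,\alpha]$, and $x(t)=0$ for $t<0$. Taking $\Omega=[-1,1]^N$ in (1) gives $\theta\le\theta_0$, where
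$$\theta_0^2=2\alpha+\frac{2\log(3N+3)}N+\frac1T\log\frac2{\alpha\epsilon}.$$
Note that $1/T\le\theta_0$. Write $d(t)=\rho-p(x(t-\Delta))$ and $S_i=Q_i/\alpha$. Then
$$S_i(t+1)-S_i(t)=X_i(t)\big(\rho-\xi_i(t)-\alpha S_i(t)\big), \tag{3}$$
and these increments are at most $2$ in absolute value.

### 3.2 Stability below the square-root scale

**Theorem 2 (Stability).** *Under (2), for all $N$, $T$ and $\Delta$,*
$$\big\langle(x-x^*)^2\big\rangle\le\frac6\kappa\Big(\Delta+\frac1\epsilon\Big)\theta_0 .$$

*Proof.* Let $\psi(s)=1-x^*/v(s)$ and $\Psi(s)=s\psi(s)$. Since $v_-<x^*<v_+$, the function $\Psi$ is nonnegative and convex, with subgradient $\psi$. Also $|\psi|\le1/v_-$.

For one step $S\to S'$ of one agent, (3) can be written $(1-\alpha)(S'-S)=X(\rho-\xi-\alpha S')$. Convexity and $S'\psi(S')\ge0$ give
$$(1-\alpha)\big(\Psi(S')-\Psi(S)\big)\le\psi(S')\,X\,(\rho-\xi).$$
Sum over agents and steps. As $\Psi(S_i(0))\le1/v_-$, we obtain
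$$\Big\langle\frac1N\sum_i\psi(Q_i(t+1))\,X_i(t)\,(\rho-\xi_i(t))\Big\rangle\ge-\frac1{v_-T}. \tag{4}$$

Apply Lemma 3 to the $N+1$ arrays $v_-\psi(q_i)\,x_i\,(\rho-\mathbf 1\{w_i\le u\})$, where $u=p(j/N)$ and $0\le j\le N$. Their means are $v_-(v(q_i)-x^*)(\rho-u)$. With $\bar v(t)=\frac1N\sum_iv(Q_i(t))$, the left side of (4) is therefore within $\theta_0/v_-$ of $\langle d(t)(\bar v(t+1)-x^*)\rangle$. The array $\phi_i=x_i$ gives $\langle|\bar v(t+1)-x(t)|\rangle\le\theta_0$. Hence
$$\big\langle-d(t)(x(t)-x^*)\big\rangle\le3\theta_0/v_-=6\theta_0/\epsilon .$$

By (2) at $x(t-\Delta)$,
$$\kappa\,(x(t)-x^*)^2\le-d(t)(x(t)-x^*)+3\,|x(t)-x(t-\Delta)|.$$
Bounding the first $\Delta$ terms by one and the rest by Theorem 1, we get $\langle|x(t)-x(t-\Delta)|\rangle\le\Delta/T+\Delta\theta_0\le2\Delta\theta_0$. The claim follows. ∎

### 3.3 Delay-induced runaway

Exploration confines the expected radical fraction to $[v_-,v_+]$. Longer delays make the population sweep almost all of this range.

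**Theorem 3 (Runaway).** *Assume (2), fix $\eta>0$, and put $L=\min(\Delta,1/\alpha)$. There are constants $K,c>0$, depending only on $\epsilon,x^*,\kappa,\eta$, such that the following holds with probability at least*
$$1-K(1+\alpha T)e^{-c\alpha L^2}-2Te^{-cN}.$$
*Every stretch of at least $K\Delta$ steps in $[0,T)$ contains $\Delta$ consecutive steps with $x(t)\ge v_+-\eta$ and $\Delta$ consecutive steps with $x(t)\le v_-+\eta$.*

The proof, given in the Appendix, uses the coordinate
$$h(s)=s/v(s).$$
This function is increasing and concave, with inverse $h^{-1}(y)=y\,v(y)$. It compensates for the fact that an agent with a negative value updates rarely. In this coordinate almost all agents follow one common oscillating path.

**Corollary (Square-root law).** *Fix $\epsilon,x^*,\kappa$ and let $\alpha\to0$. Suppose that $N,T\ge\alpha^{-1}\log(1/\alpha)$ and that $T$ is at most a fixed power of $1/\alpha$.*

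1. *If $\alpha\Delta^2\to0$, then $\langle(x-x^*)^2\rangle\to0$.*
2. *If $\alpha\Delta^2/\log(\alpha T)\to\infty$ and $\Delta=o(T)$, then the swings of Theorem 3 occur with probability tending to one, and $\langle(x-x^*)^2\rangle$ stays bounded away from zero.*

*Proof.* We have $\theta_0=O(\sqrt\alpha)$, so Theorem 2 gives the first claim. In the second case, $\alpha L^2=\min(\alpha\Delta^2,1/\alpha)\gg\log(\alpha T)$ and $N\gg\log T$, so Theorem 3 applies. ∎

The swings force a mean-square step of order at least $\Delta^{-2}$, however large $N$ is. The exponent of $\alpha$ in Theorem 1 is therefore optimal.

### 3.4 The critical window

To describe delays of order exactly $\alpha^{-1/2}$, we start from a dispersed population. Let $\Phi$ be the standard normal distribution function. Define $\varsigma$, $\mu$ and a probability density $\nu$ by
$$\varsigma=\sqrt{\frac{\rho(1-\rho)}2},\qquad\frac{\Phi(\mu)}{v_+}+\frac{\Phi(-\mu)}{v_-}=\frac1{x^*},\qquad\nu(u)=\frac{x^*\,\Phi'(u-\mu)}{v(u)}.$$
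This choice is motivated by the resting state under constant repression. Sampled at its own updates, a value is nearly Gaussian with standard deviation $\varsigma\sqrt\alpha$, and each value $q$ is held for $1/v(q)$ steps on average.

For $V\sim\nu$, put $G(z)=v_-+(1-\epsilon)\,\mathbb P(h(V)+z>0)$. The variable $h(V)$ has density $x^*\Phi'(y\,v(y)-\mu)$, so
$$G(0)=x^*,\qquad G'(z)=(1-\epsilon)\,x^*\,\Phi'\big(\mu+z\,v(-z)\big). \tag{5}$$

**Proposition 1 (Limiting equation and critical delay).** *Let $p$ be $C^2$ and satisfy (2). Let $Q_i(0)=\varsigma\sqrt\alpha\,V_i$, where the $V_i$ are independent with law $\nu$ conditioned on $|Q_i(0)|\le1$. Let $x(t)=x_0\in[0,1]$ for $t<0$. Suppose that $\alpha\to0$, $N\to\infty$ and $\Delta\sqrt\alpha\to\delta\in(0,\infty)$. Then for each fixed $s\ge0$, $x(\lfloor s/\sqrt\alpha\rfloor)\to\bar x(s)$ in probability, where*
$$\varsigma\,\dot z(s)=\rho-p(\bar x(s-\delta)),\qquad\bar x(s)=G(z(s))\quad(s\ge0), \tag{6}$$
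*with $z(0)=0$ and $\bar x(s)=x_0$ for $s<0$. The equilibrium $z=0$ of (6) is locally asymptotically stable for $\delta<\delta_c$ and unstable for $\delta>\delta_c$, where*
$$\delta_c=\frac{\pi\sqrt{\rho(1-\rho)/2}}{2(1-\epsilon)\,x^*\,\Phi'(\mu)\,p'(x^*)}. \tag{7}$$

*Proof.* Fix $s_0>0$ and take $T=\lceil s_0/\sqrt\alpha\rceil$. Now $B=O(\log(1/\alpha))$, so $\theta\to0$. Each $Q_i$ moves by at most $2\alpha$ per step, so $\mathbb E|Q_i(t)|=O(\sqrt\alpha)$ for $t\le T$. By concavity,
$$\frac{S'-S}{v(S')}\le h(S')-h(S)\le\frac{S'-S}{v(S)}.$$

The right side is bounded and has conditional mean $d(t)-Q_i(t)$. For the left side, apply Lemma 3 to the arrays $v_-x_i(\rho-\mathbf 1\{w_i\le u\})/v(q_i)$, where $u$ ranges over the at most $N+2$ possible punishment probabilities. Averaged over agents and steps, both sides have expectation $\langle d\rangle+o(1)$. So the nonnegative gap between them is $o(1)$ on average.

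The martingale part of the sum of the right sides is $O(\sqrt T)$ in $L^2$. With $z_\alpha(t)=\frac{\sqrt\alpha}\varsigma\sum_{j<t}d(j)$, it follows that
$$\max_{t\le T}\ \frac1N\sum_i\mathbb E\Big|\frac{\sqrt\alpha}\varsigma h(S_i(t))-h(V_i)-z_\alpha(t)\Big|\to0.$$
The empirical distribution function of the $h(V_i)$ converges uniformly, in probability, to that of $h(V)$, which is Lipschitz. Given $\mathcal F_t$, the variable $x(t)$ has mean $\bar v(t)$ and variance at most $1/(4N)$. Hence $\max_{t\le T}\mathbb E|x(t)-G(z_\alpha(t))|\to0$.

Since $p$ and $G$ are Lipschitz, the error $E(t)=\mathbb E|z_\alpha(t)-z(t\sqrt\alpha)|$ satisfies $E(t)\le o(1)+O(\sqrt\alpha)\sum_{j<t}E(j)$. Gronwall's inequality proves the convergence.

The linearization of (6) is $\dot z(s)=-\omega_0z(s-\delta)$, with $\omega_0=p'(x^*)G'(0)/\varsigma>0$. It is exponentially stable for $\omega_0\delta<\pi/2$ and has a root with positive real part for $\omega_0\delta>\pi/2$. The principle of linearized stability applies because $p\circ G$ is $C^1$ (Hale and Verduyn Lunel, 1993). ∎

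By (5), $G'$ has a corner at zero when $\mu\ne0$. This corner decides the direction of the bifurcation.

**Proposition 2 (Direction of the bifurcation).** *Let $p$ be $C^2$ and satisfy (2). For every small $r>0$, the equation $\varsigma\dot z(s)=\rho-p(G(z(s-\delta)))$ has a periodic solution of amplitude $r+O(r^2)$ at a delay*
$$\delta=\delta_c\Big(1-\frac{2\mu(1-\epsilon)}{3\pi}\,r+o(r)\Big).$$
*If $x^*>\epsilon(1-\epsilon/2)$, then $\mu>0$ and the bifurcation is subcritical: these orbits coexist with the stable equilibrium.*

*Proof.* Let $F=(p\circ G-\rho)/\varsigma$. Since $z\,v(-z)=z/2-(1-\epsilon)|z|/2$, equation (5) gives
$$F(z)=\omega_0\big(z+c_1z|z|+c_2z^2+o(z^2)\big),\qquad c_1=\mu(1-\epsilon)/4,$$
for some constant $c_2$. Also $F'(z)-\omega_0=O(|z|)$.

Seek $z(s)=u(\omega s)$ with $u$ of period $2\pi$, and put $\tau=\omega\delta$. The equation becomes
$$\omega u'(\cdot+\tau)+\omega_0u=\omega_0u-F(u).$$
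Write $u=r\cos+\tilde u$, where $\tilde u$ has no Fourier modes $\pm1$. For $(\omega,\tau)$ near $(\omega_0,\pi/2)$ and $n\ne\pm1$, the multiplier $in\omega e^{in\tau}+\omega_0$ has modulus at least a constant times $1+|n|$. On these modes the left side thus has an inverse from $L^2$ to the continuous functions, depending continuously on $(\omega,\tau)$. The contraction principle gives a solution $\tilde u=O(r^2)$ of these modes, continuous in $(\omega,\tau)$.

The first cosine coefficient of $\cos\cdot|\cos|$ is $8/(3\pi)$, and that of $\cos^2$ is zero. The remaining equation is therefore
$$\omega e^{i(\tau-\pi/2)}=\omega_0\Big(1+\frac{8c_1}{3\pi}r+o(r)\Big),$$
with an error that is uniform and continuous in $(\omega,\tau)$. The left side parametrizes a small disc around $\omega_0$, so Brouwer's theorem gives a solution for small $r$. It has $\tau=\pi/2+o(r)$ and $\omega=\omega_0(1+8c_1r/(3\pi)+o(r))$, which gives the formula for $\delta=\tau/\omega$. Finally, $\mu>0$ exactly when $1/x^*<\frac12(1/v_++1/v_-)$, that is, when $x^*>\epsilon(1-\epsilon/2)$. ∎

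## 4 Discussion

### 4.1 Why the square root appears

Moving the alarm at speed $s$ produces entropy of order at least $s^2$ per agent and step. Forgetting removes at most about $\alpha$. A full swing in $\Delta$ steps needs $s\approx1/\Delta$, so it can be sustained only if $1/\Delta^2\lesssim\alpha$.

In terms of the values, private experience spreads them over a width of order $\sqrt\alpha$, while one delay period shifts them together by order $\alpha\Delta$. Runaway begins when the shift exceeds the width. Memory protects the population by preserving differences between its members.

### 4.2 Response sharpness and adaptive governance

The onset (7) scales as $1/k$, as it does for the replicator equation. The bound in Theorem 2 does not depend on $k\ge1$. A sharp institution can therefore start oscillations early, but it cannot sustain large ones at delays well below $\alpha^{-1/2}$. This agrees qualitatively with the plateau in Itkin's sharpness sweep.

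Theorem 1 also limits an adaptive regulator. Even one that reads every table in real time removes at most $\log(N+1)$ units of entropy per step from the whole population.

### 4.3 Limitations

Our agents are stateless. Agents who condition on the stale alarm can change behavior without changing their tables, and the speed limit does not control that channel. We also do not treat $\epsilon$-greedy learning with three actions or a positive discount factor. The initial values must have a density, although a small random perturbation suffices and costs only a logarithm in $B$.

Theorem 2 bounds a time average, and Theorem 3 concerns a finite horizon and a nearly synchronized start. The two regimes of the Corollary are separated by a factor $\sqrt{\log(\alpha T)}$ in the delay. Equation (6) is justified only over a bounded number of delay periods. Over $1/\alpha$ steps the value distribution can change shape, so Proposition 2 does not prove long-run hysteresis in the finite population.

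### 4.4 Relationship to prior work

The environment and the buffering hypothesis come from Itkin (2026). Weights of the form $m_i$ appear in the stationary laws that Denrell (2005, 2007) obtained for a single learner in a fixed environment. Lemma 1 uses them for interacting learners whose environment is neither stationary nor independent of them.

The entropy argument combines known ideas. Touchette and Lloyd (2000) bounded the entropy a controller can remove by the information it uses. Guo, Papanicolaou and Varadhan (1988) used small entropy production to replace microscopic quantities by their equilibrium means. Shiraishi, Funo and Saito (2018) derived speed limits from entropy production.

It is also an old observation that diversity or randomization can suppress synchronized oscillation (Hogg and Huberman, 1991; Floyd and Jacobson, 1993). Without delay, our well-mixed game resembles a market entry game. For such games, Duffy and Hopkins (2005) showed that reinforcement learners sort into entrants and non-entrants. Perepelitsa (2015) and Bou Dagher et al. (2026) described this sorting by drift–diffusion approximations. Carissimo et al. (2025) simulated how cycles of Q-learners in congestion games depend on the learning rate. We know of no earlier payoff-independent speed limit for Q-learning populations, and no earlier proof of the square-root delay threshold.

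## 5 Conclusion

We asked how much institutional delay a population of Q-learners can absorb. For the two stateless architectures considered, the alarm of a large population moves at an average speed of order at most $\sqrt\alpha$, whatever the network and however the punishment intensity is chosen. For well-mixed greedy learners this exponent is sharp, and the delay threshold is $\alpha^{-1/2}$ up to a logarithmic factor. Doubling the tolerated delay takes roughly four times the memory.

Two extensions are natural: agents who observe a state, and the long-run behavior inside the critical window.

## Appendix: Proof of Delay-Induced Runaway

We prove Theorem 3 in four steps. The first shows that a reference path oscillates as long as the population follows it. The second and third show that each agent tracks this path, and the fourth closes the loop.

**Notation.** The constants $K,c$ depend only on $\epsilon,x^*,\kappa,\eta$ and may change from line to line. We may assume $\eta\le\eta_0=\frac12\min(x^*-v_-,\,v_+-x^*)$. We may also assume that $\alpha L^2$ exceeds a large constant, since otherwise the bound is trivial for large $K$. As $\alpha L^2\le L\le1/\alpha$, both $L$ and $1/\alpha$ are then large. Put
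$$b=\kappa\eta_0\le\tfrac14,\qquad\ell=b^2L/40,\qquad j_0=\lceil bL/10\rceil\le\Delta.$$

Call a time $t$ *high* if $x(t)\ge v_+-\eta$ and *low* if $x(t)\le v_-+\eta$. By (2), $d(t)\le-b$ if $t-\Delta$ is high, and $d(t)\ge b$ if $t-\Delta$ is low. Define the reference path by
$$y(0)=0,\qquad y(t+1)=y(t)-\alpha h^{-1}(y(t))+d(t).$$
The map $y\mapsto y-\alpha h^{-1}(y)$ is increasing. By induction $|\alpha h^{-1}(y(t))|\le1$, so $y$ moves by at most $2$ per step.

Call $t\ge0$ *regular* if $y(t)\ge\ell$ implies that $t$ is high, and $y(t)\le-\ell$ implies that $t$ is low. Let $\tau$ be the first irregular time.

**Step 1: The reference path oscillates.** Suppose first that all times are regular. Let $t_n$ be a time with $-\ell<y(t_n)\le0$ whose $\Delta$ predecessors are low. The time $t_0=0$ qualifies.

On $[t_n,t_n+\Delta)$ we have $d\ge b$, and hence $y(t+1)\ge\min(y(t),b/(2\alpha))+b/2$. So
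$$y(t_n+j)\ge\min\big(jb/2-\ell,\ b/(2\alpha)\big)\qquad(0\le j\le\Delta).$$
In particular $y\ge\ell$ on $[t_n+j_0,t_n+\Delta]$, and
$$y\ge bL/2-\ell-2j_0>2\ell\quad\text{on }[t_n+\Delta,\,t_n+\Delta+j_0].$$

Let $t_{n+1}$ be the first time after $t_n+j_0$ with $y<\ell$. The interval $[t_n+j_0,t_{n+1})$ consists of more than $\Delta$ high times. Therefore $d\le-b$ on
$$J_{n+1}=[t_n+j_0+\Delta,\ t_{n+1}+\Delta).$$
At the start of $J_{n+1}$ we have $y\le4\Delta$, and $y$ then falls by at least $b$ per step until $t_{n+1}$. Hence $t_{n+1}-t_n\le5\Delta/b$.

At $t_{n+1}$ we have $0\le y<\ell$, and the $\Delta$ preceding times are high. The argument now repeats with signs reversed. Every stretch of at least $16\Delta/b$ steps thus contains $\Delta$ consecutive high times and $\Delta$ consecutive low times.

Put $J_0=[0,\Delta)$. Set $\sigma_t=(-1)^n$ on $J_n$ and $\sigma_t=0$ between these intervals. Each $J_n$ has length at least $\Delta$, the sign $\sigma_t$ is determined by $y(0),\dots,y(t)$, and
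$$\sigma_t\ne0\ \Rightarrow\ \sigma_td(t)\ge b,\qquad\sigma_t=0\ \Rightarrow\ |y(t)|>2\ell. \tag{8}$$

If $\tau<\infty$, these conclusions still hold up to and including time $\tau$. To see this, replace $x(t)$ by $\mathbf 1\{y(t)>0\}$ for $t\ge\tau$. This makes all times regular and changes neither $y$ nor $d$ up to time $\tau$. It remains to bound $\mathbb P(\tau<T)$.

**Step 2: Agents do not linger at indifference.** Fix an agent $i$. Write $S=S_i(t)$, $S'=S_i(t+1)$ and $e(t)=h(S)-y(t)$. Let $\tau_i$ be the first time with $|e|\ge\ell$. The indicator $I_t=\mathbf 1\{t\le\tau,\ t<\tau_i\}$ is $\mathcal F_t$-measurable and nonincreasing in $t$.

Put $\lambda=v_-b/16$ and $\chi(s)=-\min(e^{-\lambda s},e^{2\lambda})$, a bounded function. We claim that when $I_t=1$,
$$\mathbf 1\{|S|\le2\}\le K\,\mathbb E\big[\chi(\sigma_tS')-\chi(\sigma_tS)\mid\mathcal F_t\big]+K^2\alpha. \tag{9}$$
If $\sigma_t=0$, then (8) gives $|h(S)|>\ell$, so $|S|>2$ and (9) is trivial. Otherwise put $s=\sigma_tS$ and distinguish three cases.

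- If $s<-2$, then $\chi(s)$ is minimal, so its increment is nonnegative.
- If $-2\le s\le b/(2\alpha)$, then by (3) and (8) the increment of $s$ has conditional mean at least $v_-b/2=8\lambda$ and modulus at most $2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, the expected increment of $\chi$ is at least $4\lambda^2e^{-\lambda s}$.
- If $s>b/(2\alpha)$, the increment of $\chi$ is at least $-e^{-\lambda(s-2)}\ge-K\alpha$.

This proves (9).

**Step 3: Agents track the reference path.** The slopes of $h^{-1}$ lie in $[v_-,1]$. Hence, for some $\vartheta_t\in[v_-,1]$,
$$e(t+1)=(1-\alpha\vartheta_t)\,e(t)+\zeta_t,\qquad\zeta_t=h(S')-h(S)-d(t)+\alpha S. \tag{10}$$
We have $|\zeta_t|\le K$. If $|S|>2$, the step cannot cross zero, and (3) gives $\mathbb E[\zeta_t\mid\mathcal F_t]=0$.

Divide time into blocks of $\lceil1/\alpha\rceil$ steps, and consider partial sums from the start of one block. By (9),
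$$\Big|\sum I_t\zeta_t\Big|\le|M_1|+K|M_2|+K\Big|\sum I_t\big(\chi(\sigma_tS')-\chi(\sigma_tS)\big)\Big|+K,$$
where $M_1$ and $M_2$ are the martingale parts of the two sums. Both have bounded increments.

The last sum telescopes on each stretch where $\sigma_t$ is constant. A block meets at most $K/(\alpha L)$ such stretches, and $1/(\alpha L)=L/(\alpha L^2)$ is an arbitrarily small multiple of $\ell$. Fix a small constant $c_0>0$. By the maximal form of Azuma's inequality, all partial sums $|\sum I_t\zeta_t|$ in the block are at most $c_0\ell$, except with probability $4e^{-c\alpha L^2}$.

Suppose this holds in every block meeting $[0,T)$. Solve (10) within a block, up to time $\min(\tau_i,\tau,T)$. The coefficients of the $\zeta_t$ lie in $[0,1]$ and increase with $t$, so by Abel summation their total contribution is at most $2c_0\ell$. A full block multiplies the initial error by at most $e^{-v_-}$. Since $|e(0)|\le1/v_-$,
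$$|e(t)|\le\frac1{v_-}+2c_0\ell\Big(1+\frac1{1-e^{-v_-}}\Big)<\ell\qquad\text{for }t\le\min(\tau_i,\tau,T),$$
provided $c_0$ is small enough. This rules out $\tau_i\le\min(\tau,T)$. There are at most $1+\alpha T$ blocks, so
$$\mathbb P\big(\tau_i\le\min(\tau,T)\big)\le4(1+\alpha T)e^{-c\alpha L^2}. \tag{11}$$

**Step 4: Closing the loop.** Suppose $\tau<T$. Then $|y(\tau)|\ge\ell$, and every agent with $\tau_i>\tau$ has $S_i(\tau)$ of the same sign as $y(\tau)$. Since $\tau$ is irregular, either at least $\eta N/2$ agents have $\tau_i\le\tau$, or $|x(\tau)-\bar v(\tau)|\ge\eta/2$.

By (11) and Markov's inequality, the first event has probability at most $(8/\eta)(1+\alpha T)e^{-c\alpha L^2}$. By Hoeffding's inequality and a union bound over $t<T$, the second has probability at most $2Te^{-N\eta^2/2}$. Together with Step 1, this proves Theorem 3. ∎
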